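# When Lossless Merges Compound: A Sharp Collapse Threshold for KV Cache Merging

Claude

*Autonomous unpublished manuscript*

## Abstract

KeepKV merges two key-value (KV) cache entries without changing the attention output at the current query. During decoding, however, one entry may be merged many times, each time at a different query. We ask how much of its tokens' attention such an entry keeps, and find a sharp threshold. Let $\rho$ be the query drift times the radius of the merged keys. As the logits move away from the singularity of KeepKV's formula, the worst-case retained fraction over histories of unbounded length tends to $(1-\rho)e^\rho$ for $\rho<1$. For $\rho>1$, an entry can absorb infinitely many tokens while its score stays bounded, and the output error can become maximal. No lossless rule that interpolates two keys using only their relative scores and distance does better. On Gaussian streams with logit variance $\sigma^2$, the limiting rule retains exactly $\max(1-\sigma^2,0)$. Finally, we give a replacement key formula that is still lossless and never collapses.

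## 1 Introduction

The KV cache of a language model grows with its context, so long generations need compression. Eviction removes entries, while merging combines them. Tian et al. (2025) showed that ordinary weighted merging gives the new entry less attention than the entries it replaces, an effect they call *Attention Sag*. Their method, KeepKV, attaches a vote count to each entry and rescales the merged key. This operation, ZIP-Merging, is exact at the query used for the merge.

KeepKV also bounds the effect of one merge on a later query. But a merged entry is itself merged again. Its score at the new query is already inaccurate, and the next lossless merge preserves that inaccurate score. This raises our question:

> If every merge is lossless when it is made, does Attention Sag stay bounded?

The answer depends on how far the queries move. Suppose a heavy entry absorbs a token whose score at a later query is $1$. Suppose the token's logit, relative to the entry's, is higher by $z$ at the merge query than at the later one. We will see that the entry's later score grows by about $(1-z)e^z$. When $z>1$, absorbing a token makes the entry lighter.

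Our contributions are as follows.

- We determine the worst-case sag of repeated ZIP-Merging. Below drift $1$, the guarantee is independent of the dimension and of the number and order of merges. Above drift $1$, collapse occurs in dimension two.
- We prove that the threshold and the constant are optimal over a broad class of lossless rules. We then give *chord merging*, which lies outside this class and has no threshold.
- We find the exact limit on Gaussian streams. Collapse there needs no adversary and begins at unit logit variance.

## 2 Related Work

**KV Cache Merging.** D2O (Wan et al. 2024) and KVMerger (Wang et al. 2024) weight entries by key similarity. Multiplicities in the softmax appear in ToMe (Bolya et al. 2023), and Zweiger et al. (2026) fit them on reference queries. Xu (2026) corrects an averaged key by the gap between a log-sum-exp and a mean logit, which is also how our tangent rule sets its vote. Ji et al. (2026) report that corrections exact for pairs degrade on larger groups, and learn a residual. To our knowledge, the closest guarantee for lossless merges at changing queries is KeepKV's one-merge bound. Appendix B.2 shows that its hypothesis does not control repeated merges.

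**Attention Summaries.** Coresets and streaming summaries trade memory for accuracy (Liberty, Andoni, and Kleiner 2026; Chen et al. 2026). Merge-and-reduce analyses add error budgets along a tree (He and Yu 2026). We study a fixed two-to-one operation, which has no error budget that can be lowered as the tree deepens.

**Martingale Inequalities.** The proof of Theorem 3 uses the concave-function method of Burkholder (1991), who obtained sharp exponential estimates for transforms of bounded martingales. The function $(1-\rho)e^\rho$ and the threshold $1$ also occur in the sharp John–Nirenberg inequality of Slavin and Vasyunin (2011). We prove the estimate we need directly and do not claim it as a new martingale inequality. The reduction from merging and the results about merge rules are ours.

## 3 Methodology

### 3.1 Preliminary: Lossless Merges and Their Histories

We consider one head and absorb $1/\sqrt d$ into the queries. An entry $(p,k,v)$ has a vote $p>0$ and a score $w(q)=pe^{\langle q,k\rangle}$. Attention returns the score-weighted mean of the values. A merge of entries $e,c$ into $r$ is **lossless at $q$** if

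$$
w_r(q)=w_e(q)+w_c(q),\qquad v_r=\lambda v_e+(1-\lambda)v_c,\qquad \lambda=\frac{w_e(q)}{w_r(q)}. \tag{1}
$$

A lossless rule is determined by its choice of $k_r$.

A **history** is a finite binary tree. Its leaves are tokens with positive votes, and each internal node $t$ is a lossless merge at a query $q_t$. Fix a test query $q_*$. For any entry, let $M$ be its score at $q_*$, and let $Z$ be the total score at $q_*$ of the tokens below it. The **retained fraction** is

$$S=M/Z.$$

Let $\kappa=\max_t|q_t-q_*|$, let $P$ project onto the span of the vectors $q_t-q_*$, and put $\tilde k=\kappa Pk$. The history has **drift at most $\rho$** if the vectors $\tilde k_i$ of its tokens lie in a ball of radius $\rho$. Only the tokens of this one entry matter. Throughout,

$$f(z)=(1-z)e^z,\qquad z_+=\max(z,0).$$

### 3.2 Rethinking Lossless Merging

**Sag Along a Path.** Walk down from the root, choosing the children $e,c$ with probabilities $\lambda,1-\lambda$. Let $\pi_i$ be the probability of reaching token $i$. By (1), the root's value is $\sum_i\pi_iv_i$, whereas the correct weights at $q_*$ are $A_i=w_i(q_*)/Z$. Along the walk, define

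$$G=\sum_t\langle q_t-q_*,\,k_{\rm child}-k_{\rm parent}\rangle .$$

**Lemma 1.** *For every lossless rule, $1/S=\mathbb E e^{-G}$ and $\mathrm{KL}(\pi\|A)=\mathbb EG-\log S$.*

**ZIP-Merging and Its Limit.** Put $\bar k=\lambda k_e+(1-\lambda)k_c$. KeepKV's rule is

$$
p_r=p_e+p_c,\qquad k_r=\frac{s_r}{\bar s}\,\bar k,\qquad \bar s=\langle q,\bar k\rangle,\qquad s_r=\log\frac{w_e(q)+w_c(q)}{p_r}. \tag{2}
$$

It is singular at $\bar s=0$, so the level of the logits matters. A history has **offset $B$ and spread $\Delta$** if all its tokens satisfy $|\langle q_*,k_i\rangle-B|\le\Delta$ and $|\tilde k_i|\le\Delta$.

We call the lossless rule $k_r=\bar k$ the **tangent rule**, because $\log w_r$ is then tangent to $\log(w_e+w_c)$ at $q$. It describes ZIP-Merging far from the singularity.

**Lemma 2.** *Fix a history. Append a coordinate $B$ to every token key and a coordinate $1$ to every query, which leaves full attention unchanged. As $|B|\to\infty$, the quantities $S$ and $\pi$ under (2) converge to those under the tangent rule.*

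Both lemmas are proved in Appendix A.1. Under the tangent rule, the keys along the walk form a martingale, so $\mathbb EG=0$ and

$$\mathrm{KL}(\pi\|A)=\log(1/S). \tag{3}$$

Thus the lost attention and the distortion of the value weights are the same quantity.

**Theorem 3.** *Under the tangent rule, every history of drift at most $\rho<1$ satisfies*

$$(1-\rho)e^\rho\le S\le1 .$$

*Suppose every entry of a cache has such a history, and the token values have diameter $\gamma$. Then the compressed and full outputs at $q_*$ satisfy*

$$\|o'-o\|\le\gamma\sqrt{\tfrac12\log\bigl(1/f(\rho)\bigr)} .$$

The proof is in Appendix A.2. For small $\rho$, the output bound is $\gamma\rho/2+O(\gamma\rho^2)$. A single merge can already cause error $(\gamma/2)\tanh\rho$. To first order, arbitrarily many merges therefore cost no more than one.

**The Collapse Threshold.** Lemma 2 concerns a fixed history. Our main theorem treats formula (2) itself, uniformly over histories of every length.

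**Theorem 4.** *The following hold for ZIP-Merging.*

*(a) For every $\rho<1$, $\Delta>0$ and $\varepsilon>0$, there is $B_0$ such that every history with drift at most $\rho$, spread $\Delta$ and offset $|B|\ge B_0$ is well defined and satisfies $S\ge f(\rho)-\varepsilon$.*

*(b) For every $\rho>0$ and $B\le-4\rho$, there is an infinite stream in $\mathbb R^2$ with unit votes, three distinct keys and at most three distinct queries. It has drift at most $\rho$, spread $\rho$ and offset $B$. Merging its first $n$ tokens in order into one entry gives*

$$S_n\to f(\rho)_+ .$$

*If $\rho>1$, then $S_n=\Theta(1/n)$. Moreover, for each $n$ one can then assign values in $\{0,1\}$ so that the output error tends to $1$ at all these queries. Part (b) also holds for the tangent rule.*

The proof is in Appendix A.3. In particular, Theorem 3 has the best possible constant. For ZIP-Merging with drift at most $\rho$ and spread $\Delta\ge\rho$,

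$$\lim_{B\to-\infty}\ \inf_{\text{histories}}S=(1-\rho)_+\,e^\rho .$$

**Remark 5.** Every pair merged in (b) has cosine similarity at least $15/17$, so it passes KeepKV's threshold of $0.8$. For $\rho>1$, the output is wrong even at the query for which the latest merge was lossless.

**Optimality.** A **score–distance rule** is a lossless rule with

$$k_r=\tau k_e+(1-\tau)k_c,\qquad \tau=\tau(\lambda,|k_e-k_c|)\in[0,1].$$

The function $\tau$ need not be continuous or symmetric. Examples are the tangent rule, midpoint keys, Gaussian-kernel weights, and keeping either key.

**Theorem 6.** *For every score–distance rule and every $\rho>0$, the infimum of $S$ over one-dimensional histories of drift at most $\rho$ is at most $f(\rho)_+$.*

The proof is in Appendix A.4. The tangent rule is therefore optimal in this class at every drift, and the whole class collapses at $\rho\ge1$.

### 3.3 Method: Chord Merging

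To escape Theorem 6, we let the votes determine where the key sits between its parents. **Chord merging** keeps KeepKV's formulas for the vote and the value. With $\theta=p_e/(p_e+p_c)$ and $z=\langle q,k_e-k_c\rangle$, it sets

$$
k_r=k_c+\tau(k_e-k_c),\qquad \tau=\frac{\log(1-\theta+\theta e^z)}{z}, \tag{4}
$$

where $\tau=\theta$ if $z=0$. This needs no extra storage and has no singularity.

**Theorem 7.** *Chord merging is lossless. Suppose the token keys lie in a ball of radius $R$, and the merge and test queries have norm at most $\rho/R$. Then, for every $\rho>0$ and every history,*

$$e^{-2\rho}\le S\le e^{2\rho},\qquad \mathrm{KL}(\pi\|A)\le4\bigl(e^{\rho^2/4}-1\bigr)+2\rho .$$

The proof is in Appendix A.5. The second bound matters because a correct total score could hide value weights that have forgotten most tokens. If queries cluster around a known $q_0$, the theorem applies with votes $pe^{\langle q_0,k\rangle}$ and queries $q-q_0$.

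## 4 Gaussian Streams

We now remove the adversary. Tokens have unit votes and independent keys $\xi_n\sim N(0,I_d)$. Merge queries are independent of each other and of the keys, and uniform on the sphere of radius $\sigma>0$. Each token's logit is thus $N(0,\sigma^2)$. The tangent rule merges the tokens in order into one entry with vote $p_n$ and key $k_n$.

**Theorem 8.** *In every dimension, almost surely and uniformly over test queries of norm $\sigma$,*

$$S_n\to(1-\sigma^2)_+ .$$

*If $\sigma>1$, then $\sup_n\mathbb Ee^{\eta p_n}<\infty$ for some $\eta>0$.*

The proof is in Appendix A.6.

**Remark 9.** By (3) at the query $0$, $\log p_n$ is the entropy of $\pi$. For $\sigma>1$, the entry therefore remembers only a bounded effective number of tokens. The critical value $\sigma=1$ is the variance that the usual $1/\sqrt d$ scaling is designed to produce.

For comparison, consider the plain average of the keys with vote $n$, which is not lossless. By the law of large numbers it retains $e^{-\sigma^2/2}$, which is larger for every $\sigma>0$.

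| Limiting retained fraction | $\sigma=0.5$ | $\sigma=0.9$ | $\sigma=1$ |
|---|---|---|---|
| Tangent rule (lossless at each step) | 0.75 | 0.19 | 0 |
| Plain average with votes | 0.88 | 0.67 | 0.61 |

## 5 Conclusion

Exactness at each merge does not by itself prevent Attention Sag. Away from its singularity, repeated ZIP-Merging is stable below drift $1$ and can forget almost all of its tokens above it. No score–distance rule improves this threshold. Using the votes to place the key between its parents removes it.

## A Theoretical Analysis

### A.1 The Path Identity and the Offset Limit

**Proof of Lemma 1.** A child chosen with probability $\lambda'$ has $\lambda'$ times its parent's score at $q_t$. Converting both scores to $q_*$ gives

$$M_{\rm child}=\lambda'M_{\rm parent}\,e^{-\langle q_t-q_*,\,k_{\rm child}-k_{\rm parent}\rangle}.$$

Multiplying along the path to token $i$ gives $A_i=S\pi_ie^{-G_i}$. Sum over $i$ for the first identity. Take logarithms and average under $\pi$ for the second. ∎

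**Proof of Lemma 2.** Write an extended key as $(k,B+\beta)$. We show by induction that $k$ and $\beta$ converge, and that $(pe^\beta,k)$ converges to the tangent rule's vote and key.

At a merge, the hypothesis makes $\lambda$, $\bar s-B$ and $s_r-B$ converge. Hence $s_r/\bar s\to1$, and $k_r$ converges to the tangent key. Then $\beta_r=s_r-B-\langle q,k_r\rangle$ converges, and (1) identifies the limit of $p_re^{\beta_r}$. ∎

### A.2 Stability of the Tangent Rule

If $\kappa=0$, then $S=1$. Otherwise put $u_t=(q_t-q_*)/\kappa$, and let $x$ be $\tilde k$ minus the centre of the drift ball. Then $|u_t|\le1$, and tokens satisfy $|x|\le\rho$.

Up to a common factor, the score at a merge query is $W=Me^{\langle u,x\rangle}$. For any function $F$ of the key, $MF=W\cdot Fe^{-\langle u,x\rangle}$. So, whenever $Fe^{-\langle u,x\rangle}$ is concave, a tangent merge satisfies

$$M_rF_r\ge M_eF_e+M_cF_c. \tag{5}$$

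**Lemma 10.** *For $|u|\le1$, the function $f(|x|)e^{-\langle u,x\rangle}$ is concave on $|x|<1$.*

*Proof.* Write $f(|x|)=e^{-h(x)}$, where $h=-a-\log(1-a)$ and $a=|x|$. This function is $C^2$, so it suffices to treat $x\ne0$. Differentiate along a unit vector $\omega$, and put $c=|\langle\omega,x\rangle|/a$. Then

$$|h'|=\frac{ac}{1-a},\qquad h''=\frac{c^2}{(1-a)^2}+\frac{1-c^2}{1-a}=\frac{1-a+ac^2}{(1-a)^2}.$$

Jensen's inequality gives $1-a+ac^2\ge(1-a+ac)^2$, so $h''\ge(1+|h'|)^2$. The second derivative of $e^{-h-\langle u,x\rangle}$ has the sign of $(h'+\langle u,\omega\rangle)^2-h''$, which is nonpositive. ∎

**Proof of Theorem 3.** The function $f$ decreases on $[0,1]$, so tokens satisfy $Mf(|x|)\ge f(\rho)Z$. By (5) and Lemma 10, so does every entry. Since $f\le1$, we obtain $S\ge f(\rho)$. Equation (3) gives $S\le1$.

Now take a cache with entries indexed by $j$, and put $M=\sum_jM_j$ and $Z=\sum_jZ_j$. It gives token $i$ of entry $j$ the weight $(M_j/M)\pi_i$. By the chain rule and (3), the divergence of these weights from full attention is

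$$\sum_j\frac{M_j}{M}\left(\log\frac{M_j/M}{Z_j/Z}+\log\frac{Z_j}{M_j}\right)=\log\frac ZM\le\log\frac1{f(\rho)}.$$

The output error is at most $\gamma$ times the total variation distance. Pinsker's inequality completes the proof. ∎

### A.3 The Threshold for ZIP-Merging

Let $s_e,s_c$ be the children's logits at the merge query. Both $s_r$ and $\bar s$ lie between them. Since $\lambda=(p_e/p_r)e^{s_e-s_r}$, the difference $\bar s-s_r$ is the divergence of $\mathrm{Bernoulli}(\lambda)$ from $\mathrm{Bernoulli}(p_e/p_r)$. Hence $s_r\le\bar s$.

**Proof of Theorem 4(a).** Put

$$b=\langle q_*,k\rangle,\qquad y=B+\Delta-b,\qquad \vartheta=\frac{\Delta}{|B|-\Delta},$$

and assume $|B|>2\Delta$, so that $\vartheta<1$. The token keys lie in the convex cone $\{bB>0,\ |\tilde k|\le\vartheta|b|\}$. On this cone, every merge logit $b+\langle u_t,\tilde k\rangle$ has the sign of $B$. Thus $s_r/\bar s>0$, every merge is defined, and all keys stay in the cone.

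Split a merge into two stages. First perform a tangent merge, whose vote is $p_re^{s_r-\bar s}\le p_r$. Then slide the key along its ray from $\bar k$ to $k_r$, adjusting the vote to hold the score at $q_t$ fixed.

During the slide, the vote rises to $p_r$, $y$ increases, and $|dx/dy|=|\tilde k|/|b|\le\vartheta$. Tokens have $0\le y\le2\Delta$, and both stages preserve

$$y\ge0,\qquad |x|\le\rho+\vartheta y.$$

Let $m_0=f(2\rho/(1+\rho))$, and fix $Y>2\Delta$ with $m_0e^{Y-2\Delta}>1+Y$. For $(1+\rho)/2\le\alpha<1$, define

$$F=f(|x|/\alpha)^\alpha(1+y)^{1-\alpha},\qquad m=f(\rho/\alpha)^\alpha\ge m_0.$$

Take $|B|$ so large that $a_0=(\rho+\vartheta Y)/\alpha<1$ and $\vartheta/(1-a_0)\le(1-\alpha)/(1+Y)$. We claim that every entry satisfies

$$y<Y,\qquad MF\ge mZ. \tag{6}$$

Tokens satisfy (6). The function $Fe^{-\langle u,x\rangle}$ is a weighted geometric mean of the positive concave functions $f(|x|/\alpha)e^{-\langle u,x\rangle/\alpha}$ and $1+y$. It is therefore concave, and the first stage preserves (6) by (5).

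During the slide, $Me^{\langle u,x\rangle}$ changes only through the fixed score at $q_t$, so it is constant. As long as $y\le Y$,

$$\frac{d}{dy}\log(MF)\ge\frac{1-\alpha}{1+Y}-\vartheta\Bigl(1+\frac{a_0}{1-a_0}\Bigr)\ge0.$$

So $MF\ge mZ$ persists. Also $Z\ge p_re^{B-\Delta}$ and $M\le p_re^{B+\Delta-y}$. These inequalities give $1+y\ge F\ge m_0e^{y-2\Delta}$, which fails at $y=Y$. Hence $y$ never reaches $Y$, proving (6).

At the root, $S\ge m(1+Y)^{\alpha-1}$. Since $Y$ does not depend on $\alpha$, this tends to $f(\rho)$ as $\alpha\to1$. Choose $\alpha$ first and then $B_0$. ∎

**Proof of Theorem 4(b).** Write keys as $(x,b)$, take $q_*=(0,1)$, and divide all scores by $e^B$. Every token has $b=B$. After $n$ tokens, $Z=n$ and $M=ne^{b-B}$.

Start with $N$ copies of $(0,B)$, where $N$ is a large constant depending only on $\rho$. They merge to $x=0$ and $M=N$. At each later step:

1. Choose $\varsigma\in\{\pm1\}$ with $\varsigma x\le0$.
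2. Set $\chi=1$ if $M\ge N$, and $\chi=0$ otherwise.
3. Merge the token $(\varsigma\rho,B)$ at the query $(\chi\varsigma,1)$.

With $K=2\rho e^\rho$, we prove by induction that

$$N/2\le M\le n,\qquad |x|\le K/M. \tag{7}$$

All implied constants depend only on $\rho$. The new token is $e$, and primes denote the next state. Under (7),

$$\lambda=e^{\chi\rho}/M+O(M^{-2}),\qquad s_e<0,\qquad s_c\le-3\rho,\qquad s_r\ge s_c-1/n.$$

Thus $\bar s-s_r\le\lambda|s_c|+1/n$ and $|\bar s|\ge(1-\lambda)|s_c|$. It follows that $s_r/\bar s=1+O(1/M)$, uniformly in $n$ and $B$. Therefore

$$x'=x+\varsigma\rho e^{\chi\rho}/M+O(M^{-2}). \tag{8}$$

Losslessness reads $M'e^{\chi\varsigma x'}=Me^{\chi\varsigma x}+e^{\chi\rho}$. Substituting (8) gives

$$M'=M+1\quad(\chi=0),\qquad M'=M+f(\rho)+O(1/M)\quad(\chi=1). \tag{9}$$

Since $f(\rho)<1$, and $M$ can decrease only when $M\ge N$, the bounds on $M$ persist for large $N$. The main increment in (8) opposes $x$ and has size between $\rho/M$ and $K/(2M)$. So $M'|x'|\le K-\rho+O(1/M)\le K$, proving (7).

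There are now three cases.

- If $\rho<1$, every step has $\chi=1$ and $M\to\infty$. By (9), $M/n\to f(\rho)$.
- If $\rho=1$, then $M'^2\le M^2+O(1)$ whenever $M\ge N$. Hence $M=O(\sqrt n)$.
- If $\rho>1$, then $M$ decreases whenever $M\ge N$. Hence $N/2\le M\le N+1$ forever.

In the last case $\lambda\ge1/(N+2)$ at every step. Give the last $\lceil\sqrt n\rceil$ tokens value $0$ and all others value $1$. The merged value is at most $(1-1/(N+2))^{\sqrt n}\to0$. At each query, the true token scores differ by a factor of at most $e^{2\rho}$, so the true output tends to $1$.

For the tangent rule, replace $s_r/\bar s$ by $1$ in the same argument. Finally, all keys lie in the cone spanned by $(\pm\rho,B)$, which gives the cosine bound in Remark 5. ∎

### A.4 Optimality Among Score–Distance Rules

**Proof of Theorem 6.** The infimum is nonincreasing in $\rho$, so it suffices to treat $\rho<1$. Take scalar keys $x$ and $q_*=0$. Fix $\beta\in[1/2,1)$, and let $\phi(x)=f(\beta|x|)$, a $C^2$ function. Put $u=1$ for $x\ge0$ and $u=-1$ otherwise. For $|x|\le\rho$ and $a=\beta|x|$,

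$$\frac{d^2}{d\xi^2}\Big|_{\xi=0}\phi(x+\xi)e^{-u\xi}=e^a(1-\beta)\bigl[1+\beta-a(1-\beta)\bigr]\ge1-\beta.$$

Take a small $\eta>0$, and put $\tau=\tau(1/2,\eta)$. For either sign $\varsigma$, an entry with key $x$ and score $M$ is the merge at query $u$ of two children. Their keys are $x+\xi$ and their scores at $0$ are $\tfrac12Me^{-u\xi}$, where

$$\xi_e=\varsigma(1-\tau)\eta,\qquad \xi_c=-\varsigma\tau\eta.$$

Indeed, these children are at distance $\eta$ and have equal scores at $u$.

Over both signs, the four displacements have mean zero and mean square at least $\eta^2/4$. By Taylor's theorem and uniform continuity of $\phi''$, for small $\eta$ at least one sign gives

$$M_e\phi(x_e)+M_c\phi(x_c)\ge(1+\delta)M\phi(x),\qquad \delta=(1-\beta)\eta^2/16.$$

Start from a root with $M=1$ and $x=0$. Split with such a sign until $|x|>\rho-\eta$ or the depth is $D$. All keys remain in $[-\rho,\rho]$. The leaves satisfy

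$$1\le\sum_iM_i\phi(x_i)(1+\delta)^{-\mathrm{depth}(i)}\le Z\max\{\phi(\rho-\eta),(1+\delta)^{-D}\}.$$

For large $D$, this gives $S=1/Z\le\phi(\rho-\eta)$. Let $\eta\to0$ and then $\beta\to1$. ∎

### A.5 Chord Merging

**Proof of Theorem 7.** By (4),

$$p_re^{\langle q,k_r\rangle}=e^{\langle q,k_c\rangle}(p_c+p_ee^z),$$

so the merge is lossless. Also $\tau\in[0,1]$, so all keys stay in the ball. Votes add, and any two logits at $q_*$ differ by at most $2\rho$. This proves the bounds on $S$.

Translate and rescale so that $|k|\le\rho$ and $|q|\le1$. Put $H(k)=4e^{|k|^2/4}$. Along a unit vector $\omega$, with $s=\langle k,\omega\rangle$,

$$H''-|H'|=(2+s^2-2|s|)e^{|k|^2/4}\ge1.$$

At a merge, parametrize the chord by $k(t)=k_r+t\omega$. Set $a=\langle q,\omega\rangle$ and $\psi(t)=H(k(t))-at$. Then

$$\psi''+a\psi'=H''+aH'-a^2\ge0.$$

For $a\ne0$, this says that $\psi$ is a convex function of $e^{-at}$. Additivity of votes and (1) give $\lambda e^{-at_e}+(1-\lambda)e^{-at_c}=1$. By Jensen's inequality, one step of the walk satisfies

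$$\mathbb E\langle q,k_{\rm child}-k_r\rangle\le\mathbb EH(k_{\rm child})-H(k_r).$$

For $a=0$, we have $\tau=\lambda$, and the same inequality follows from convexity of $H$.

Apply Lemma 1 at the test query $0$, where $S=1$. Summing along the walk bounds the divergence by $4(e^{\rho^2/4}-1)$. Moving the test query to $q_*$ changes each $\log A_i$ by at most $2\rho$. ∎

### A.6 The Gaussian Limit

**Proof of Theorem 8.** We use drift arguments in the style of Hajek (1982) and Robbins and Siegmund (1971). One-step expectations are conditional on the state $(p,k)$. By (3), $1\le p_n\le n$. One step is

$$z=\langle q,\xi-k\rangle,\qquad \lambda=\frac{e^z}{p+e^z},\qquad k'=k+\lambda(\xi-k),\qquad p'=(p+e^z)e^{-\lambda z}.$$

Write $D_p(z)=p'-p$. Since $\partial_z\log p'=-z\lambda(1-\lambda)$, we have $D_p\le1$, and $D_p$ decreases on $z\ge0$. Expanding $e^{-\lambda z}$ gives

$$0\le D_p(z)-f(z)\le z^2e^{3|z|}/p. \tag{10}$$

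Moreover $z=y+\zeta$, where $y=-\langle q,k\rangle$ is symmetric and $\zeta=\langle q,\xi\rangle\sim N(0,\sigma^2)$ is independent of $q$. Hence

$$\mathbb E\bigl[f(z)\bigm||y|\bigr]=e^{\sigma^2/2}\bigl[(1-\sigma^2)\cosh y-y\sinh y\bigr]. \tag{11}$$

Put $\mu=e^{\sigma^2/2}(1-\sigma^2)$. The true total score satisfies $Z_n(q)/n\to e^{|q|^2/2}$ almost surely. By convexity, this convergence is uniform on compact sets.

**Case $\sigma\ge1$.** We claim that for every $\varepsilon>0$ there are $L,p_0$ such that

$$\mathbb E\max(D_p(z),-L)\le\mu+\varepsilon\qquad\text{for all }p\ge p_0\text{ and all }k. \tag{12}$$

Choose $Y>0$ with $1+f(Y)/4\le\mu$, and condition on $|y|$.

- If $|y|\le Y$, then (11) is at most $\mu$. For large $L$ and $p_0$, (10) and uniform integrability give the claim.
- If $|y|>Y$, then $z\ge Y$ with probability at least $1/4$. For large $L$ and $p_0$, the truncated increment is at most $f(Y)+1$ on this event and at most $1$ elsewhere. Its mean is at most $1+f(Y)/4\le\mu$.

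Let $X_t$ be the truncated increment when $p_t\ge p_0$, and $0$ otherwise. These variables are bounded and have conditional means at most $\varepsilon$. The martingale strong law gives

$$p_n\le p_0+1+\max_{m\le n}\sum_{m\le t<n}X_t\le\varepsilon n+o(n).$$

Thus $p_n/n\to0$. Equation (3) at the test query $2q$ gives $p_ne^{2\langle q,k_n\rangle}\le Z_n(2q)$. Therefore, uniformly on $|q|=\sigma$,

$$S_n(q)^2\le p_nZ_n(2q)/Z_n(q)^2\to0.$$

If $\sigma>1$, take $\varepsilon=|\mu|/2$. The bounded increment in (12) then has uniformly negative mean. For small $\eta>0$ and some $c>0$,

$$\mathbb Ee^{\eta p_{n+1}}\le(1-c)\,\mathbb Ee^{\eta p_n}+e^{\eta(p_0+1)},$$

which proves the exponential bound.

**Case $\sigma<1$.** It suffices to show that the event $\mathcal E=\{k_n\to0,\ p_n/n\to\mu\}$ has probability one.

*Step 1: the key returns to a fixed ball.* By convexity, $|k'|^2-|k|^2\le\lambda(|\xi|^2-|k|^2)$. Let $\lambda_0$ be the value of $\lambda$ at $\xi=0$. Then $\lambda\le\lambda_0e^{|\zeta|}$ and $\mathbb E\lambda\ge\frac12\mathbb E\lambda_0$. Hence $\mathbb E[\lambda|\xi|^2]\le(R^2-1)\mathbb E\lambda$ for some constant $R=R(d,\sigma)$.

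Since $z$ is symmetric, $\mathbb E\lambda\ge1/(2(n+1))$ at time $n$. So, while $|k_n|>R$, the nonnegative process $|k_n|^2$ has drift at most $-1/(2(n+1))$. The harmonic series diverges, so optional stopping shows that $|k_n|\le R$ infinitely often.

*Step 2: the vote can become large.* Fix $p_1$, and suppose $|k|\le R$. Choose $\delta>0$ with $f\ge1/2$ on $[-\sigma\delta,\sigma\delta]$. With probability bounded below, the next token has $|\xi|\le R$ and $|\xi-k|\le\delta$. Then $|k'|\le R$, and $p'\ge p+1/2$ by (10). Repeating this reaches $\{|k|\le R,\ p\ge p_1\}$ with probability bounded below.

*Step 3: a large vote escapes.* Work in the region $|k|^2\le R^2+1$, and put $U=pe^{-|k|^2/2}$. With errors uniform in conditional $L^2$,

$$k'-k=e^z(\xi-k)/p+O(p^{-2}),$$

$$U'-U=e^{-|k|^2/2}e^z\bigl[1-z-\langle k,\xi-k\rangle\bigr]+O(p^{-1}).$$

Weighting by $e^\zeta$ shifts the mean of $\xi$ to $q$. Also $\mathbb Ee^y\ge1$ and $\mathbb E[ye^y]\ge0$. For large $p$ and some $c>0$, we obtain

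$$\mathbb E[U'-U]=e^{(\sigma^2-|k|^2)/2}(1-\sigma^2+|k|^2)\,\mathbb Ee^y+O(p^{-1})\ge2c,$$

$$\mathbb E\bigl[|k'|^2-|k|^2\bigr]=-\frac{2e^{\sigma^2/2}}p\mathbb E\bigl[e^y(y+|k|^2)\bigr]+O(p^{-2})\le-\frac{2|k|^2}p+O(p^{-2}).$$

The two increments have conditional second moments $O(1)$ and $O(p^{-2})$, respectively.

Restart the clock at a state from Step 2, so that $U_0\ge p_1e^{-R^2/2}$. Let $T$ be the first $j$ with $|k_j|^2>R^2+1$ or $U_j<U_0/2+cj$. Since $p_j\ge U_j$, we have $\sum_{j<T}p_j^{-2}=O(1/U_0)$.

By Kolmogorov's inequality, the first boundary is crossed at $T$ with probability $O(1/U_0)$. By the Hájek–Rényi inequality for martingales, the second is crossed with probability $O(\sum_j(U_0/2+cj)^{-2})=O(1/U_0)$. So $\Pr(T=\infty)\ge1/2$ when $p_1$ is large.

On $\{T=\infty\}$, the martingale part of $|k_j|^2$ converges and the error terms are summable. Since $|k_j|^2\ge0$, it follows that $|k_j|^2$ converges and $\sum_j|k_j|^2/p_j<\infty$. The vote grows by at most $1$ per step, so $k_j\to0$. By (10) and (11), the increments of $p_j$ then have conditional means tending to $\mu$ and bounded conditional variances. The martingale strong law gives $\mathcal E$.

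Together, the three steps show that the conditional probability of $\mathcal E$ is bounded below at infinitely many times. Lévy's zero–one law gives $\Pr(\mathcal E)=1$. ∎

## B Additional Discussion

### B.1 Limitations and Future Work

The results concern one head with given keys, values and queries, and we report no experiments on trained models. We analyze merges that use the scores of an actual query. KeepKV's implementation substitutes moving averages of scores, and that variant is not covered. Theorem 8 is proved for the tangent rule only. Theorem 6 uses tokens with unequal initial votes. We have not optimized $B_0$ or the constants of Theorem 7.

### B.2 Comparison with KeepKV's Error Bound

Tian et al. (2025) assume that scores are predicted with relative error at most $\epsilon$. They bound the effect of one merge by $2\epsilon(1+\epsilon)\gamma/(1-\epsilon)^2$. However small $\epsilon>0$ is, this assumption alone does not control repeated merges.

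Take unit-vote tokens with keys $\{\pm1\}^d$ and the test query $0$. In round $j$, merge the entries that differ only in coordinate $j$, using $\delta$ times the $j$-th basis vector as the query. Under the tangent rule, every score is within a factor $e^{\pm\delta}$ of its value at the test query.

Yet $\pi$ is a product of $d$ coins of mean $\tanh\delta$, while $A$ is uniform. Give value $1$ to the tokens whose mean coordinate exceeds $\frac12\tanh\delta$, and value $0$ to the rest. By the law of large numbers, the output error tends to $1$ as $d\to\infty$. Lemma 2 transfers this example to ZIP-Merging.

The drift of this history is $\delta\sqrt d$. Small errors in different directions accumulate, and the Euclidean drift $\rho$ accounts for this while a bound on individual scores does not.
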